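# Expressive completeness of first-order logics of partial predicates with extended renominations and predicate complement

Claude

*Autonomous unpublished manuscript*

We determine which operations on quasiary predicates can be expressed in the pure first-order logic with extended renominations and predicate complement. An operation specified in classical first-order logic without equality is definable, with the help of unessential names, exactly when it respects irrefutability equivalence. This follows from a first-order Baker–Pixley theorem, which we prove for every finite lattice of truth values with finitely many additional connectives. Over an infinite domain, with two-valued predicates allowed as parameters, the complement-free logic of single-valued predicates has exactly six extensions by such operations, itself included. Finally, our Baker–Pixley theorem holds on finite domains if and only if the defining formulas have computably bounded length, if and only if the algebra of truth values has a Mal'cev term. The logics with predicate complement have none of these three properties.

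**Key words:** logic, partial predicate, predicate complement, expressive completeness, finite model, Mal'cev term.

## Introduction

Logics of partial quasiary predicates were developed for reasoning about programs (see, for example, [2]). Their predicates are evaluated on partial assignments of values to names and may be undefined or ambiguous. Sequent calculi for two such logics are constructed in [1]. The logic $L^Q_\bot$ has negation, disjunction, quantifiers, extended renominations and the variable assignment predicates $Ez$. The logic $L^{QC}_\bot$ adds the non-monotone predicate complement $\sim$, which comes from Floyd–Hoare logic with partial pre- and postconditions.

A calculus does not tell us which operations on predicates the language can express, or whether another non-monotone composition would have given a different logic. The purpose of this work is to answer these questions for *first-order compositions*: operations whose values are specified by classical first-order formulas without equality. Defining formulas may use auxiliary unessential names, as the calculi of [1] do. The results are as follows.

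- Over any finite lattice of truth values with finitely many additional connectives, a first-order composition is definable exactly when it preserves all subalgebras of the square of that algebra (Theorem 1).
- For $L^{QC}_\bot$ this reduces to one requirement, respecting irrefutability equivalence (Theorem 2). This holds for single-valued and for many-valued predicates.
- Over an infinite domain and with two-valued parameters, every set of first-order compositions is equivalent to finitely many connectives (Theorem 4). In this sense, for single-valued predicates, $L^{QC}_\bot$ is the only logic strictly between $L^Q_\bot$ with the undefined constant and the logic of all first-order compositions (Theorem 5).
- Theorem 1 holds on finite domains exactly when it admits a computable bound on the length of formulas, and exactly when the algebra has a Mal'cev term (Theorem 6).

The propositional counterpart of Theorem 1 is the theorem of Baker and Pixley [3], extended to classes of algebras in [4]. Propositional expressibility with the predicate complement is studied in [5], and expansions of the four-valued connectives in [6]. We claim nothing new at the propositional level.

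At the first-order level, the two-element lattice gives a form of Lyndon's positivity theorem [7]. The case of Kleene's connectives is close to the results on persistence in [8, 9]. Theorem 1 needs neither monotone connectives nor a distributive lattice. The many-valued preservation theorems of [10, 11] describe fragments inside a given logic, whereas we describe the logic itself.

Lyndon's theorem fails on finite structures [12, 13], and non-computable bounds for classical preservation theorems go back to [14]. The authors of [15] ask whether transfer of a preservation theorem to finite structures implies an effective bound. Theorem 6 shows that the two properties are equivalent for our family of theorems, and gives a decidable criterion for them.

Standard model theory is used as in [16]. The notions needed from [1] are recalled below.

## 1. Languages and first-order compositions

Let $V$ be a countably infinite set of names and $A$ a nonempty set, the *domain*. Put $A_\bot=A\cup\{\bot\}$. We treat a nominative set as a map $d:V\to A_\bot$, where $d(v)=\bot$ means that $v$ has no value. We also put $d(\bot)=\bot$.

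A *truth algebra* $\mathbf M$ is a finite lattice $M$ with finitely many additional operations, among them its bounds $0$ and $1$. A *predicate* is a map from nominative sets to $M$. A name $z$ is *unessential* for $P$ if $P(d)$ does not depend on $d(z)$.

**Languages.** The atomic formulas of $L(\mathbf M)$ are predicate symbols, $Ez$ and $\bar Ez$. The value of $Ez$ is $1$ if $d(z)\ne\bot$ and $0$ otherwise; for $\bar Ez$ these values are interchanged. Formulas are built by the operations of $\mathbf M$, acting pointwise, by quantifiers and by extended renominations:
$$\exists xP(d)=\bigvee_{a\in A}P(d[x\mapsto a]),\qquad \forall xP(d)=\bigwedge_{a\in A}P(d[x\mapsto a]),\qquad R^{\bar v}_{\bar t}P(d)=P(d[\bar v\mapsto d(\bar t)]).$$
Here $\bar v$ is a tuple of distinct names, and each $t_j$ is a name or $\bot$.

The *R-predicates* of [1] take values in the set $M_4$ consisting of
$$\mathsf t=\{T\},\quad \mathsf f=\{F\},\quad \mathsf n=\varnothing,\quad \mathsf b=\{T,F\}.$$
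In this lattice $0=\mathsf f$, $1=\mathsf t$, and $\mathsf n,\mathsf b$ are incomparable. The *P-predicates* take values in $M_3=\{\mathsf f,\mathsf n,\mathsf t\}$. We put $M_2=\{\mathsf f,\mathsf t\}$. Negation interchanges $T$ and $F$. The predicate complement is given by ${\sim}\mathsf n=\mathsf t$ and ${\sim}x=\mathsf n$ for $x\neq\mathsf n$.

For $i=3,4$, let $\mathbf Q_i$ be the bounded lattice $M_i$ with $\neg$, and let $\mathbf C_i$ be $\mathbf Q_i$ with $\sim$. Then $L(\mathbf Q_i)$ is $L^Q_\bot$ and $L(\mathbf C_i)$ is $L^{QC}_\bot$. Indeed, $\wedge,\forall,\bar E$ are definable by negation, and $\mathsf t=Ez\vee\neg Ez$.

**Slices.** Fix $m$ and a tuple $\bar x=(x_1,\dots,x_k)$ of distinct names, the *support*. A *slice* is a tuple $\mathfrak A=(A,\pi_1,\dots,\pi_m,\bar a)$ with *tables* $\pi_i:A_\bot^k\to M$ and a *point* $\bar a\in A_\bot^k$. The slice of predicates $P_1,\dots,P_m$ at $d$ is given by
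$$\pi_i(\bar u)=P_i(d[\bar x\mapsto\bar u]),\qquad \bar a=d(\bar x).$$
Every slice arises in this way from its *canonical* predicates $P_i(e)=\pi_i(e(\bar x))$. The canonical nominative set sends $\bar x$ to $\bar a$ and all other names to $\bot$.

We regard a slice as a classical structure with universe $A_\bot$. It has constants for $\bot,a_1,\dots,a_k$, the unary relation $A$, and the relations $\pi_i^{-1}(c)$ for $c\in M$. Up to isomorphism, slices are the models of a single first-order sentence. A *condition* is a classical first-order sentence of this vocabulary without equality.

**First-order compositions.** A *first-order composition* $C$ is given by $m$, $k$ and a family of conditions $(\theta_c)_{c\in M}$. Its value on a slice is
$$C(\mathfrak A)=\bigvee\{c\mid \mathfrak A\models\theta_c\}.$$
These are exactly the maps from slices to $M$ for which each assertion "$C(\mathfrak A)=c$" is a condition. On predicates, $C(\bar P)(d)$ is the value of $C$ on the slice of $\bar P$ at $d$.

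The names of a formula $\Phi(p_1,\dots,p_m)$ outside $\bar x$ are called *auxiliary*. We say that $\Phi$ *defines $C$ on a class $\mathcal K$* of slices if $\Phi(\bar P)(d)=C(\bar P)(d)$ whenever the auxiliary names are unessential for $\bar P$ and the slice of $\bar P$ at $d$ lies in $\mathcal K$. If $\mathcal K$ is not mentioned, it is the class of all slices. In the setting of [1], the auxiliary names are taken from the set $V_T$ of totally unessential names.

We write $\Phi(\mathfrak A)$ for the value of $\Phi$ on the canonical predicates and nominative set of $\mathfrak A$. If $\Phi$ defines $C$ on $\mathcal K$, then $\Phi(\mathfrak A)=C(\mathfrak A)$ for all $\mathfrak A\in\mathcal K$.

**Invariants.** An *invariant* is a subalgebra $r$ of $\mathbf M^2$. It contains $(0,0)$ and $(1,1)$ and, being finite, is closed under arbitrary joins and meets. Converses and relational products of invariants are invariants.

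Two slices are *$r$-related* if they have the same domain and point, and all pairs of corresponding table entries lie in $r$. A composition $C$ *preserves $r$ on $\mathcal K$* if $(C(\mathfrak A),C(\mathfrak B))\in r$ for all $r$-related $\mathfrak A,\mathfrak B\in\mathcal K$. For the class of all slices, this says that pointwise $r$-related arguments give pointwise $r$-related results.

**Statement 1.** Let $h:A'\to A$ be surjective, put $h(\bot)=\bot$, and let $h(\bar a')=\bar a$. Then $(A,\bar\pi,\bar a)$ and its *pullback* $(A',\bar\pi\circ h,\bar a')$ satisfy the same conditions. A first-order composition that fails to preserve $r$ fails to do so on every infinite domain.

*Proof.* The map $h$ is onto, and it preserves and reflects all atomic formulas other than equalities. The first claim follows by induction. For the second, regard two slices witnessing the failure as one structure. Take an at most countable elementary substructure and pull it back to the given domain. ∎

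**Statement 2.** Every formula $\Phi$ denotes a first-order composition, whose support is any tuple containing the names of $\Phi$. This composition preserves all invariants. For any support, "$\Phi(\mathfrak A)=c$" is a condition computable from $\Phi$ and $c$.

*Proof.* Take one classical variable for each name in $\Phi$ or in the support, and express "the subformula $\Psi$ has value $c$" by induction. A renomination becomes a substitution of variables and the constant $\bot$. The value of a quantified formula is determined by the set of values taken by its scope, and there are finitely many such sets. For $\Phi(\mathfrak A)$, the tables ignore the auxiliary names, whose initial value is $\bot$. Preservation follows by induction from the closure properties of invariants. ∎

Write $p_i(\bar t)$ for $R^{\bar x}_{\bar t}p_i$. A formula is *plain* if it is built from formulas $p_i(\bar t)$, $Ez$, $\bar Ez$ by operations of $\mathbf M$ and quantifiers. Its free names are defined classically. A plain formula has the usual Tarskian value $\varphi^{\mathfrak A}(\bar u)$ in a slice: $p_i$ is read as $\pi_i$, free names take the values $\bar u$ in $A_\bot$, and quantifiers range over $A$.

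**Statement 3.** Let $\varphi$ be plain with free names among $\bar x$. Then $\varphi$ defines the composition $\mathfrak A\mapsto\varphi^{\mathfrak A}(\bar a)$.

*Proof.* Let the auxiliary names be unessential for $\bar P$, and let $\mathfrak A$ be the slice at $d$. If $e$ differs from $d$ only on $\bar x$ and the auxiliary names, then
$$P_i(e[\bar x\mapsto e(\bar t)])=P_i(d[\bar x\mapsto e(\bar t)])=\pi_i(e(\bar t)).$$
By induction, every subformula takes its Tarskian value at every such $e$. ∎

## 2. The expressive completeness theorems

**Theorem 1.** Let $\mathbf M$ be a truth algebra and $\mathcal K$ the class of slices satisfying some set of conditions. A first-order composition $C$ is defined on $\mathcal K$ by a formula of $L(\mathbf M)$ if and only if it preserves every invariant on $\mathcal K$. The formula can be chosen plain, with free names among $\bar x$.

*Proof.* Necessity follows from Statement 2. Assume that $C$ preserves all invariants on $\mathcal K$. We first prove:

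(∗) For all $\mathfrak A,\mathfrak B\in\mathcal K$ there is a plain $\varphi(\bar x)$ with $\varphi(\mathfrak A)\ge C(\mathfrak A)$ and $\varphi(\mathfrak B)\le C(\mathfrak B)$.

We adapt the back-and-forth proof of Lyndon's theorem. Suppose (∗) fails for slices $\mathfrak A,\mathfrak B$ with domains $A,B$ and points $\bar a,\bar b$. We may assume that both are at most countable. Put $c=C(\mathfrak A)$ and $c'=C(\mathfrak B)$. List the names as $y_1,y_2,\dots$, beginning with $\bar x$.

Call a pair of tuples $\bar u\in A_\bot^l$, $\bar v\in B_\bot^l$ *good* if no plain $\varphi(y_1,\dots,y_l)$ satisfies both
$$\varphi^{\mathfrak A}(\bar u)\ge c\quad\text{and}\quad\varphi^{\mathfrak B}(\bar v)\le c'.$$
The pair $(\bar a,\bar b)$ is good by assumption. In a good pair, $u_j=\bot$ if and only if $v_j=\bot$, since otherwise $Ey_j$ or $\bar Ey_j$ would have the pair of values $(1,0)$. Elementary extensions preserve goodness, membership in $\mathcal K$ and the value of $C$.

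*Forth.* Let $(\bar u,\bar v)$ be good, let $u\in A$, and put $y=y_{l+1}$. Let $\Sigma$ consist of the plain formulas with $\varphi^{\mathfrak A}(\bar u,u)\ge c$. For $\varphi\in\Sigma$ we have $(\exists y\varphi)^{\mathfrak A}(\bar u)\ge c$, and hence $(\exists y\varphi)^{\mathfrak B}(\bar v)\not\le c'$. So some $v\in B$ satisfies $\varphi^{\mathfrak B}(\bar v,v)\not\le c'$.

The set $\Sigma$ is closed under $\wedge$. If a meet is not below $c'$, then none of its members is. Therefore the classical type
$$\{v\in B\}\cup\{\varphi^{\mathfrak B}(\bar v,v)\not\le c'\mid\varphi\in\Sigma\}$$
is finitely satisfiable. Realizing it in an at most countable elementary extension of $\mathfrak B$ gives a good pair $(\bar uu,\bar vv)$.

*Back.* Let $v\in B$. The formulas with $\varphi^{\mathfrak B}(\bar v,v)\le c'$ form a set closed under $\vee$. For each of them, goodness gives $(\forall y\varphi)^{\mathfrak A}(\bar u)\not\ge c$, so $\varphi^{\mathfrak A}(\bar u,u)\not\ge c$ for some $u\in A$. If a join is not above $c$, then none of its members is. As before, we obtain a good pair $(\bar uu,\bar vv)$ in an at most countable elementary extension of $\mathfrak A$.

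Start from $(\bar a,\bar b)$ and alternate these steps so that every domain element that ever appears is eventually treated. Denote the unions of the two elementary chains again by $\mathfrak A,\mathfrak B$. We obtain sequences $(u_j)$ and $(v_j)$ which exhaust $A$ and $B$, and whose initial segments of each length $l\ge k$ form a good pair. Put
$$r=\bigcup_{l\ge k}\bigl\{(\varphi^{\mathfrak A}(u_1,\dots,u_l),\ \varphi^{\mathfrak B}(v_1,\dots,v_l))\ \big|\ \varphi(y_1,\dots,y_l)\text{ plain}\bigr\}.$$
This is an increasing union of invariants, hence an invariant. By goodness, $(c,c')\notin r$.

Let $Z=\{(u_j,v_j)\mid u_j\ne\bot\}$. Pull $\mathfrak A$ and $\mathfrak B$ back to $Z$ along the two projections, which are surjective. In both pullbacks let the $j$-th coordinate of the point be $(a_j,b_j)$, or $\bot$ if $a_j=\bot$.

Each pair of corresponding table entries is the pair of values of a formula $p_i(\bar t)$, so the pullbacks are $r$-related. By Statement 1 they lie in $\mathcal K$, and $C$ takes the values $c,c'$ on them. This contradicts preservation of $r$ and proves (∗).

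We finish as in the lattice form of the Stone–Weierstrass theorem. Let $\varphi_{\mathfrak A,\mathfrak B}$ be given by (∗), and fix $\mathfrak A$. Every member of $\mathcal K$ satisfies one of the conditions "$\varphi_{\mathfrak A,\mathfrak B}\le C$". By compactness, finitely many of these conditions suffice. The meet $\psi_{\mathfrak A}$ of the corresponding formulas satisfies $\psi_{\mathfrak A}\le C$ on $\mathcal K$, and $\psi_{\mathfrak A}(\mathfrak A)=C(\mathfrak A)$.

By compactness again, finitely many of the conditions "$\psi_{\mathfrak A}=C$" cover $\mathcal K$. The join of the corresponding formulas equals $C$ on $\mathcal K$, and Statement 3 applies. ∎

**Logics with the predicate complement.** Write $T(P)$ and $F(P)$ for the sets of nominative sets at which the value of $P$ contains $T$ and $F$, respectively. Predicates $P,Q$ are *irrefutability equivalent* [1] if
$$T(P)\cap F(Q)=\varnothing=T(Q)\cap F(P).$$
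This says that their values are everywhere related by
$$\rho=\{(\mathsf t,\mathsf t),(\mathsf f,\mathsf f)\}\cup(\{\mathsf n\}\times M_4)\cup(M_4\times\{\mathsf n\}).$$
We use the same letter for the restriction of $\rho$ to $M_3$.

**Statement 4.** The relation $\rho$ is an invariant of $\mathbf C_3$ and of $\mathbf C_4$. If $r$ is an invariant of either algebra, then its projections $S,S'$ belong to $\{M_3,M_4\}$, and $r$ is the identity on $S$, or $\rho\cap(S\times S')$, or $S\times S'$.

*Proof.* Clearly $\rho$ is closed under $\neg$. It is closed under $\sim$, whose values lie in $\{\mathsf t,\mathsf n\}$. Let $x\,\rho\,y$, $x'\rho\,y'$ and $T\in x\vee x'$. Then $F$ is missing from $y$ or from $y'$, hence from $y\vee y'$. By symmetry $\rho$ is closed under $\vee$, and so also under $\wedge$.

Every invariant $r$ contains $(\mathsf t,\mathsf t)$, $(\mathsf f,\mathsf f)$ and $(\mathsf n,\mathsf n)={\sim}(\mathsf t,\mathsf t)$. This gives the claim about $S,S'$.

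Suppose $r$ contains $(x,y)$ with $x\ne y$. Applying $\neg$ if necessary, assume that exactly one of $x,y$ contains $T$. Then $(x\vee\mathsf n,y\vee\mathsf n)$ is $(\mathsf t,\mathsf n)$ or $(\mathsf n,\mathsf t)$. Since $\sim$ interchanges these pairs, $r$ contains both, together with their negations. For every $(x,y)\in r$ it now contains
$$((x,y)\wedge(\mathsf t,\mathsf n))\vee(\mathsf f,\mathsf n)=(x,\mathsf n),$$
and likewise $(\mathsf n,y)$. Thus $r\supseteq\rho\cap(S\times S')$.

If $r\not\subseteq\rho$, then $r$ contains a pair $(x,y)$ with $T\in x$ and $F\in y$. It therefore contains $((x,y)\wedge(\mathsf t,\mathsf n))\vee(\mathsf n,\mathsf f)=(\mathsf t,\mathsf f)$, and also $(\mathsf f,\mathsf t)$. The identity
$$((x,y)\wedge(\mathsf t,\mathsf f))\vee((x',y')\wedge(\mathsf f,\mathsf t))=(x,y')$$
then gives $r=S\times S'$. ∎

**Theorem 2.** A first-order composition $C$ of R-predicates, or of P-predicates, is definable in $L^{QC}_\bot$ if and only if it respects irrefutability equivalence: whenever $P_i$ is equivalent to $Q_i$ for all $i$, $C(\bar P)$ is equivalent to $C(\bar Q)$.

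*Proof.* The requirement is that $C$ preserve $\rho$, so it is necessary. Conversely, let $C$ preserve $\rho$. Since $x\,\rho\,x$ holds exactly when $x\in M_3$, the composition sends $M_3$-valued slices into $M_3$. Hence it preserves all relations listed in Statement 4, and Theorem 1 applies. ∎

For example, consider the connective $J$ with $J\mathsf t=\mathsf t$ and $J\mathsf n=J\mathsf f=\mathsf f$. It is not definable, because it sends $(\mathsf t,\mathsf n)$ to $(\mathsf t,\mathsf f)$.

**Logics without the predicate complement.** On $M_3$, inclusion $\subseteq$ is the order in which $\mathsf n$ lies below $\mathsf t$ and $\mathsf f$. A composition *preserves totality* if it sends $M_2$-valued slices into $M_2$.

**Statement 5.** The invariants of $\mathbf Q_3$ are the products $M_i\times M_j$ and the identities on $M_i$, where $i,j\in\{2,3\}$, together with $\rho$, $\subseteq$, $\lambda=\rho\cap(M_3\times M_2)$ and the converses of the last two. A composition preserving $\subseteq$ preserves $\rho$. A composition preserves $\lambda$ exactly when it preserves $\rho$ and totality.

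*Proof.* The listed relations are invariants, because $\neg,\vee,\wedge$ preserve $M_2$, $\subseteq$ and $\rho$. Under $\neg$, the set $M_3^2$ has five orbits, represented by
$$(\mathsf t,\mathsf t),\quad(\mathsf t,\mathsf f),\quad(\mathsf n,\mathsf n),\quad(\mathsf n,\mathsf t),\quad(\mathsf t,\mathsf n).$$
Every invariant contains the first orbit. An invariant containing the second is a product, as in Statement 4. The last two together force the third, by taking a meet. This leaves the seven other relations in the list.

Two $\rho$-related slices have a common $M_2$-valued extension, to which both are $\lambda$-related and $\subseteq$-related. Hence preservation of $\lambda$ or of $\subseteq$ implies preservation of $\rho$. An $M_2$-valued slice is $\lambda$-related to itself, so preservation of $\lambda$ implies preservation of totality. The remaining implication follows from the definition of $\lambda$. ∎

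By Theorem 1, $L^Q_\bot$ therefore defines exactly those first-order compositions of P-predicates that preserve $\subseteq$ and totality.

Recall that a predicate is *monotone* if $P(d)\subseteq P(d')$ whenever $d'$ extends $d$. For quasiary predicates, preservation of this property is already enough to replace $\sim$ by a constant.

**Theorem 3.** Let a first-order composition $C$ of P-predicates send monotone predicates to monotone predicates. Then on monotone arguments $C$ is defined by a formula of $L^Q_\bot$ with the constant $\mathsf n$.

*Proof.* Let $\mathcal K$ be the class of slices whose canonical predicates are monotone. It is specified by conditions and contains all slices of monotone predicates.

Let $\mathfrak A,\mathfrak A'\in\mathcal K$ be $\subseteq$-related, and take a name $z$ outside $\bar x$. Put $P_i(d)=\pi_i(d(\bar x))$ if $d(z)=\bot$, and $P_i(d)=\pi'_i(d(\bar x))$ otherwise. These predicates are monotone, so $C(\bar P)$ is monotone. At the canonical nominative set their slice is $\mathfrak A$, and assigning a value to $z$ changes it to $\mathfrak A'$. Hence $C(\mathfrak A)\subseteq C(\mathfrak A')$.

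The entrywise union of two $\rho$-related members of $\mathcal K$ lies in $\mathcal K$, so $C$ also preserves $\rho$ on $\mathcal K$. By Statement 5, it preserves on $\mathcal K$ every invariant containing $(\mathsf n,\mathsf n)$. Apply Theorem 1 to $\mathbf Q_3$ with the constant $\mathsf n$. ∎

## 3. Extensions by first-order compositions

Let $\mathcal S$ be any set of first-order compositions. The language $L(\mathbf M,\mathcal S)$ allows each of them to be applied with any tuple of distinct names of the right length as its support.

Fix an infinite domain $A$. A first-order composition $D$ is *expressible from $\mathcal S$ with parameters* if there are a formula $\Phi$ of $L(\mathbf M,\mathcal S)$ and $\{0,1\}$-valued predicates $\bar U$ over $A$ such that
$$\Phi(\bar P,\bar U)=D(\bar P)$$
for all $\bar P$ over $A$ for which the auxiliary names of $\Phi$ are unessential. In the terminology of [1], the parameters are TS-predicates. Two sets are *equivalent* if the same first-order compositions are expressible from them.

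**Theorem 4.** Over an infinite domain, a first-order composition $D$ is expressible from $\mathcal S$ with parameters if and only if it preserves every invariant of $\mathbf M$ preserved by all members of $\mathcal S$. Moreover, $\mathcal S$ is equivalent to a finite set of connectives, that is, of operations on $M$.

*Proof.* Suppose $D$ is expressible and all members of $\mathcal S$ preserve $r$. Parameters contribute only the pairs $(0,0)$ and $(1,1)$. Induction on $\Phi$, applied to canonical predicates, shows that $D$ preserves $r$ on the domain $A$. By Statement 1, it does so on all domains.

For the converse, let $r=\{(e_1,e_1'),\dots,(e_s,e_s')\}$ be an invariant not preserved by some $C\in\mathcal S$. By Statement 1, this is witnessed by $r$-related slices $\mathfrak A,\mathfrak A'$ with domain $A$ and point $\bar a$. Let $j(i,\bar u)$ be the index in $r$ of the pair $(\pi_i(\bar u),\pi_i'(\bar u))$.

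For $\bar w\in M^s$, let $\mathfrak A_{\bar w}$ be the slice with point $\bar a$ and table entries $w_{j(i,\bar u)}$. Define the connective
$$g_r(\bar w)=C(\mathfrak A_{\bar w}).$$
It does not preserve $r$, since $\mathfrak A_{\bar e}=\mathfrak A$ and $\mathfrak A_{\bar e'}=\mathfrak A'$. It does preserve every invariant that $C$ preserves.

Let us express $g_r$. Take fresh names $\bar y$ as the support of $C$. Let the parameter $U_{ij}$ have value $1$ exactly when $j(i,d(\bar y))=j$. If $\bar y$ is unessential for $W_1,\dots,W_s$, then
$$C\Bigl(\bigvee_j(U_{1j}\wedge W_j),\ \dots,\ \bigvee_j(U_{mj}\wedge W_j)\Bigr)$$
has the value $g_r(\bar W(d))$ whenever $d(\bar y)=\bar a$.

It remains to set each $y_l$ to $a_l$. If $a_l=\bot$, apply the extended renomination $R^{y_l}_\bot$. Otherwise apply $\exists y_l(U_l\wedge\cdot)$, where the parameter $U_l$ has value $1$ exactly when $d(y_l)=a_l$.

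Expand $\mathbf M$ by the finitely many connectives $g_r$. The invariants of the expansion are exactly the invariants of $\mathbf M$ preserved by $\mathcal S$. If $D$ preserves them, Theorem 1 gives a plain formula $\varphi$ over the expansion that defines $D$.

Replace every $g_r$ in $\varphi$ by its expression, choosing $\bar y$ outside $\varphi$ and the support of $D$. These names are auxiliary, so they are unessential for $\bar P$ and for every subformula of $\varphi$. The resulting formula expresses $D$.

Finally, $\mathcal S$ and the set of all $g_r$ preserve the same invariants, so they are equivalent. ∎

**Theorem 5.** For P-predicates over an infinite domain, $L^Q_\bot$ has exactly six extensions by sets of first-order compositions, itself included, up to equivalence with parameters. They are obtained by adding the connectives below.

| | totality is preserved | totality is not preserved |
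|---|---|---|
| $\subseteq$ is preserved | none ($L^Q_\bot$) | $\mathsf n$ |
| $\rho$ is preserved, $\subseteq$ is not | $p\vee\neg p\vee{\sim}q$ | $\sim$ ($L^{QC}_\bot$) |
| $\rho$ is not preserved | $J$ | $J$ and $\mathsf n$ (all first-order compositions) |

One extension contains another exactly when it lies weakly below it and weakly to its right.

*Proof.* By Theorem 4 and Statement 5, an extension is determined by which of totality, $\subseteq$ and $\rho$ it preserves, and extensions are ordered by reverse inclusion of these lists. Preservation of $\subseteq$ implies that of $\rho$, so there are at most six cases.

All six occur. The connective $p\vee\neg p\vee{\sim}q$ has values in $\{\mathsf t,\mathsf n\}$, so it preserves $\rho$. It equals $\mathsf t$ on $M_2^2$, so it preserves totality. It sends $(\mathsf n,\mathsf n)$ to $\mathsf t$ and $(\mathsf n,\mathsf t)$ to $\mathsf n$, so it does not preserve $\subseteq$. The other entries are immediate from the definitions. ∎

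In particular, in this sense $L^{QC}_\bot$ is the only logic strictly between the top and bottom entries of the right column.

## 4. Finite domains. The dichotomy theorem

An invariant $r$ is *rectangular* if $(a,b),(a',b),(a',b')\in r$ imply $(a,b')\in r$. A *Mal'cev term* is a term $\tau$ satisfying $\tau(x,y,y)=x=\tau(y,y,x)$.

A truth algebra has a Mal'cev term exactly when all its invariants are rectangular. This is a known consequence of [3]: in a finite algebra with lattice operations, a partial operation extends to a term operation if and only if every subalgebra of the square is closed under it where it is defined. Apply this to the partial operation given by the two identities.

We measure length in symbols, counting a name or a variable as one symbol. The length of a first-order composition is the length of its description $(m,k,(\theta_c))$.

**Theorem 6.** For a truth algebra $\mathbf M$ the following are equivalent.

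1. All invariants are rectangular, that is, $\mathbf M$ has a Mal'cev term.
2. Every first-order composition that preserves all invariants on finite domains is defined on finite domains by a formula of $L(\mathbf M)$.
3. There is a computable function $h$ such that every first-order composition of length $\ell$ that preserves all invariants on all domains is defined by a formula of length at most $h(\ell)$.

We prepare the proof with three statements.

**Statement 6.** Let all invariants be rectangular. From any first-order composition $C$ one can compute a formula $\varphi_C$ that defines $C$ on every domain on which $C$ preserves all invariants.

*Proof.* A rectangular invariant has the form $r=\bigcup_jX_j\times Y_j$, where the sets $X_j$ are nonempty and pairwise disjoint, and so are the sets $Y_j$. The relation $r'=\bigcup_jY_j\times Y_j$ is the relational product of $r^{-1}$ and $r$, so it is also an invariant.

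Choose $e_j\in Y_j$. Let $s$ send $X_j$ to $e_j$, and let $s'$ send $Y_j$ to $e_j$. These maps act on slices entrywise. Let $\mathcal K_C$ consist of the slices $\mathfrak A$ such that, for every invariant $r$:

- if all entries of $\mathfrak A$ lie in $\bigcup_jX_j$, then $(C(\mathfrak A),C(s\mathfrak A))\in r$;
- if all entries of $\mathfrak A$ lie in $\bigcup_jY_j$, then $(C(s'\mathfrak A),C(\mathfrak A))\in r'$.

These are finitely many conditions on a single slice, computable from $C$. If $C$ preserves all invariants on a domain, then every slice with that domain lies in $\mathcal K_C$.

Let $\mathfrak A,\mathfrak B\in\mathcal K_C$ be $r$-related. Then $s\mathfrak A=s'\mathfrak B$. Let $e$ be the value of $C$ on this slice. We have $(C(\mathfrak A),e)\in r$, and $e$ lies in the same $Y_j$ as $C(\mathfrak B)$. Hence $(C(\mathfrak A),C(\mathfrak B))\in r$.

Thus $C$ preserves all invariants on $\mathcal K_C$. By Theorem 1, some plain $\varphi(\bar x)$ defines $C$ there. To find one, search through such formulas and classical proofs that the axioms of $\mathcal K_C$ imply "$\varphi=C$". The search terminates by Gödel's completeness theorem. ∎

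**Statement 7.** If some invariant is not rectangular, then there are an invariant $r$ and elements $c_0\le c_1$, $e_0\le e_1$ such that
$$(c_0,e_0),\ (c_0,e_1),\ (c_1,e_1)\in r,\qquad (c_1,e_0)\notin r.$$

*Proof.* Let $(a,b),(a',b),(a',b')\in r$ and $(a,b')\notin r$. The relation $r$ cannot contain both a pair $(x,y)$ with $x\ge a$, $y\le b'$ and a pair $(x',y')$ with $x'\le a$, $y'\ge b'$. Otherwise it would contain
$$((a,b)\wedge(x,y))\vee((a',b')\wedge(x',y'))=(a,b').$$
Passing to $r^{-1}$, and interchanging $a$ with $b'$ and $a'$ with $b$, interchanges these two kinds of pairs. So we may assume that there is no pair of the first kind.

Put $c_0=a'$, $c_1=a\vee a'$, $e_0=b\wedge b'$ and $e_1=b$. The three required pairs are $(a',b)\wedge(a',b')$, $(a',b)$ and $(a,b)\vee(a',b)$. The pair $(c_1,e_0)$ is of the first kind, so it is not in $r$. ∎

**Classical results used.** A classical sentence is *monotone* in a relation symbol $X$ if enlarging $X$ preserves its truth. It is *positive* in $X$ if $X$ occurs only under an even number of negations. We need two published results.

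*Lyndon's interpolation theorem* [7]. If one relational sentence implies another, they have an interpolant, possibly using truth constants, in which a relation symbol occurs positively (negatively) only if it occurs positively (negatively) in both.

*The Ajtai–Gurevich theorem* [12]. There are a relational first-order sentence $G$, monotone in a symbol $X$ on finite structures, and finite structures $D_1,D_2,\dots$ for its other symbols, with the following property. The Boolean functions "$(D_n,X)\models G$" of $X$ have no negation-free circuits of constant depth and size polynomial in $|D_n|$, even non-uniform ones.

We use the second result in the following form.

(AG) Let $\sigma$ be a relational sentence in new symbols that has a model of every positive finite size. Then $G\wedge\sigma$ is not equivalent on finite structures to a sentence positive in $X$.

Indeed, expand each $D_n$ to a model of $\sigma$. Unfolding the quantifiers of a positive equivalent over these structures would give the excluded circuits.

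**Statement 8.** From a relational sentence $H$, possibly with equality, and one of its symbols $X$, one can compute a first-order composition $C_H$ with the following properties.

a) If $H$ is monotone in $X$ on all structures (on finite structures), then $C_H$ preserves all invariants on all domains (on finite domains).

b) Suppose that some invariant is not rectangular, and that some formula $\Phi$ satisfies $\Phi(\mathfrak A)=C_H(\mathfrak A)$ for all finite slices. Then $H$ is equivalent on finite structures to a sentence positive in $X$.

*Proof.* We first remove equality and make all symbols monotone, by the familiar device of complementary relations (compare [13]). Let $N_1,\dots,N_q$ be the symbols of $H$ other than $X$. Add a binary symbol $N_0$ and, for $0\le j\le q$, a symbol $\bar N_j$ of the same arity as $N_j$. Put
$$H'=\mathrm{Over}\vee(\mathrm{Cov}\wedge\mathrm{Cong}\wedge H^\circ),$$
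where:

- Over says that some $N_j$ meets $\bar N_j$;
- Cov says that each $N_j\cup\bar N_j$ contains all tuples;
- Cong says that $N_0$ is an equivalence relation respected by $N_1,\dots,N_q$;
- $H^\circ$ is $H$ with equality replaced by $N_0$, and $X(\bar y)$ replaced by $\exists\bar z\,(X(\bar z)\wedge\bigwedge_iN_0(y_i,z_i))$.

Given Cong, $H^\circ$ says that $H$ holds in the quotient by $N_0$. Regard a structure $S$ for $H'$ as a set of atomic facts on its universe. Then $H'$ is true of the full set of facts and false of the empty set.

Under the hypothesis of a), $H'$ is monotone in all its symbols on the corresponding universes. To see this, let $S\subseteq S'$ and $S\models H'$. If $S'$ satisfies Over, we are done. Otherwise $S$ satisfies the second disjunct, and Cov forces $S$ and $S'$ to agree on all $N_j$ and $\bar N_j$. Only $X$ grows, and monotonicity of $H$ applies in the quotient.

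Let $C_H$ have one argument for each symbol of $H'$, and let $k$ be the largest arity. Identify an atomic fact over $A$ with the table position obtained by padding its tuple with $\bot$. For a slice $\mathfrak A$, let $\mathfrak A(\xi)$ be the entry at the fact $\xi$, and let $\mathfrak A_{\ge c}=\{\xi\mid\mathfrak A(\xi)\ge c\}$. Define
$$C_H(\mathfrak A)=\bigvee\{c\mid\mathfrak A_{\ge c}\models H'\}.$$
This is a first-order composition.

a) When $H'$ is monotone on the universe $A$, we have the usual identity for Sugeno integrals:
$$C_H(\mathfrak A)=\bigvee_{S\models H'}\ \bigwedge_{\xi\in S}\mathfrak A(\xi),$$
where $S$ ranges over structures with universe $A$. For $\le$, take $S=\mathfrak A_{\ge c}$. For $\ge$, let $S\models H'$ and let $c$ be the inner meet. Then $S\subseteq\mathfrak A_{\ge c}$, so $\mathfrak A_{\ge c}\models H'$. The right side is a fixed join of meets of entries, so it preserves all invariants.

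b) For $w_0\le w_1$ in $M$, let $S[w_0,w_1]$ be the slice with entries $w_1$ at the facts of $S$, entries $w_0$ at all other positions, and point $(\bot,\dots,\bot)$. Its set of facts with entry at least $c$ is full if $c\le w_0$, empty if $c\not\le w_1$, and equal to $S$ otherwise. Hence $C_H(S[w_0,w_1])$ is $w_1$ if $S\models H'$, and $w_0$ if not.

Take $r,c_0,c_1,e_0,e_1$ from Statement 7, and consider the assertions
$$\alpha(S):\ \Phi(S[c_0,c_1])=c_1,\qquad\qquad \beta(S):\ \Phi(S[e_0,e_1])=e_0.$$
By Statement 2 they are classical sentences about $S$, since a quantifier over $A_\bot$ splits into a quantifier over $A$ and the case $\bot$.

If $S\subseteq S'$ on any universe, finite or infinite, then $S[c_0,c_1]$ and $S'[e_0,e_1]$ are $r$-related. The formula $\Phi$ preserves $r$ on all domains, and $(c_1,e_0)\notin r$. Therefore
$$\alpha(S)\ \models\ \bigl(S\subseteq S'\to\neg\beta(S')\bigr).$$
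The symbols of $S$ occur only positively on the right, and those of $S'$ do not occur on the left. Lyndon's theorem gives an interpolant $\gamma(S)$ positive in all its symbols. Taking $S'=S$, we get $\alpha\models\gamma\models\neg\beta$.

On finite structures, $H'$ implies $\alpha$ and $\neg H'$ implies $\beta$. So $H'$ and $\gamma$ are equivalent there. Now substitute $\neg N_j$ for each $\bar N_j$, and then equality for $N_0$. This turns $H'$ into a sentence equivalent to $H$, and $\gamma$ into a sentence positive in $X$. ∎

*Proof of Theorem 6.* Assume 1. Then Statement 6 gives 2. Up to renaming, there are finitely many descriptions of each length $\ell$, and they can be listed. The largest length of the corresponding formulas $\varphi_C$ is a computable bound $h(\ell)$. This gives 3.

Assume that 1 fails. By Statement 8 and (AG) with a valid $\sigma$, the composition $C_G$ refutes 2.

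To refute 3, associate with each Turing machine $\mu$ the standard relational sentence $\sigma_\mu$, in new symbols, that says the following.

- The universe is linearly ordered and has a first element, and every non-last element has a successor.
- Further relations record the run of $\mu$ on a blank tape, with elements serving both as moments and as cells.
- A halting state can occur only at a last moment.

If $\mu$ halts, all models of $\sigma_\mu$ are finite. Otherwise $\sigma_\mu$ has models of all positive finite sizes. Let $C_\mu=C_{G\wedge\sigma_\mu}$, let $\ell_\mu$ be its length, and suppose that $h$ is as in 3.

If $\mu$ halts, then $G\wedge\sigma_\mu$ is monotone in $X$ on all structures. By Statement 8a, $C_\mu$ preserves all invariants, so some formula of length at most $h(\ell_\mu)$ defines it. If $\mu$ does not halt, then by (AG) and Statement 8b every formula differs from $C_\mu$ on some finite slice.

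Thus $\mu$ does not halt exactly when every formula of length at most $h(\ell_\mu)$ differs from $C_\mu$ on some finite slice. Up to renaming auxiliary names, these formulas form a finite computable list. Hence non-halting is recursively enumerable, a contradiction. ∎

**Theorem 7.** For $L^Q_\bot$ and $L^{QC}_\bot$, over P-predicates and over R-predicates, assertions 2 and 3 of Theorem 6 are false. Among the six expansions of $\mathbf Q_3$ displayed in Theorem 5, they are true exactly for the two that do not respect irrefutability equivalence.

*Proof.* The relation $\rho$ contains $(\mathsf t,\mathsf n)$, $(\mathsf n,\mathsf n)$ and $(\mathsf n,\mathsf f)$, but not $(\mathsf t,\mathsf f)$. So no algebra with the invariant $\rho$ satisfies assertion 1. If an expansion of $\mathbf Q_3$ does not preserve $\rho$, then by Statement 5 its invariants are products and identities. These are rectangular. ∎

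## Conclusion

Among operations specified in first-order logic without equality, and with unessential names available, the basic compositions of $L^{QC}_\bot$ define exactly those that respect irrefutability equivalence. For single-valued predicates over an infinite domain, with two-valued parameters, adding any other such operation gives all of them.

Both facts follow from a completeness theorem for arbitrary finite lattice-based truth algebras. That theorem transfers to finite domains, and admits a computable length bound, precisely when the algebra has a Mal'cev term. We have not treated definability without auxiliary names or the classification of extensions without parameters.

## References

1. Nikitchenko M., Shkilniak O., Shkilniak S. Sequent calculi of first-order logics of partial predicates with extended renominations and composition of predicate complement. *Problems in Programming*, 2020, no. 2–3.
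2. Nikitchenko M., Shkilniak S. Algebras and logics of partial quasiary predicates. *Algebra Discrete Math.* 23 (2017), 263–278.
3. Baker K., Pixley A. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143 (1975), 165–174.
4. Campercholi M., Vaggione D. Semantical conditions for the definability of functions and relations. arXiv:1506.07501.
5. Ivanov I., Nikitchenko M. Expressibility in the Kleene algebra of partial predicates with the complement composition. *ICTERI 2019, Revised Selected Papers*. Springer, 2020.
6. Přenosil A. De Morgan clones and four-valued logics. arXiv:2111.09830.
7. Lyndon R. An interpolation theorem in the predicate calculus; Properties preserved under homomorphism. *Pacific J. Math.* 9 (1959), 129–142; 143–154.
8. Blamey S. Partial logic. *Handbook of Philosophical Logic*, vol. III. Reidel, 1986.
9. Langholm T. *Partiality, Truth and Persistence*. CSLI, 1988.
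10. Carr J. Homomorphism preservation theorems for many-valued structures. arXiv:2403.00217.
11. Brinke S., Dawar A., Grädel E., Pago B. Preservation theorems in semiring semantics. arXiv:2605.10829.
12. Ajtai M., Gurevich Y. Monotone versus positive. *J. ACM* 34 (1987), 1004–1015.
13. Kuperberg D. Positive first-order logic on words and graphs. *Logical Methods in Computer Science* 19(3) (2023). arXiv:2201.11619.
14. Gurevich Y. Toward logic tailored for computational complexity. *Computation and Proof Theory*, Lecture Notes in Math. 1104. Springer, 1984, 175–216.
15. van Benthem J., ten Cate B., Yang X. When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171.
16. Chang C. C., Keisler H. J. *Model Theory*, 3rd ed. North-Holland, 1990.
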